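\documentclass[letterpaper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\size}{size}

\title{On the polynomials needed to describe equivalent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valluri and Campbell proved that the piece-wise linear networks computing a given function form a semialgebraic set. We ask which polynomials a description of such a set is forced to use. For every architecture we find the least degree that suffices for all equivalence classes, and we give explicit defining polynomials which attain it. With $d$ inputs, $L$ layers and hidden widths larger than $d$, this degree is $(d+1)(L-1)+1$. For ReLU networks with an affine output layer we find the exact degree of every class that has a few spare neurons in each layer. The main step is a complete list of the irreducible hypersurfaces bounding the set of networks that are nowhere positive.
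\end{abstract}

\section{Introduction}

A neural network is stored as a list of coefficients, but it is used as a function. To prune a network, to compare two networks, or to attach a meaning to a weight, one has to know which lists of coefficients give the same function.

Valluri and Campbell \cite{VC} showed that the class $\cS_{\cN_0}$ of networks equivalent to a given network $\cN_0$ is semialgebraic. Their proof uses the Tarski--Seidenberg theorem and does not exhibit any polynomials. They proposed computing some by cylindrical algebraic decomposition, and studying how the classes vary in families.

Much is now known about particular classes. Under suitable hypotheses a class consists only of permutations and rescalings of one network \cite{PL,GLR,GM}. Ramakrishnan \cite{Ram} classifies the symmetries of shallow networks. Gegenfurtner, Grillo and Mont\'ufar \cite{GGM} describe generic classes of certain three-layer architectures, and Grillo and Mont\'ufar \cite{GM} give equations for a superset of a generic class. Finkel, Fu and Wu \cite{FFW} use Tarski--Seidenberg to obtain polynomials whose signs determine the activation patterns of a network. To our knowledge, it has not been asked how complicated a description of a class \emph{must} be.

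In this paper we answer that question. Let the layers have widths $\bn=(n_0,\dots,n_L)$, where $n_0=d$ is the number of inputs. Put $\mu_j=\min\{n_0,\dots,n_j\}$ and
\begin{equation}\label{D}
D_j=1+\sum_{l=j+1}^{L-1}\min\{\mu_j+1,\,n_{j+1},\dots,n_l\},\qquad
D(\bn)=\max_{0\le j<L}D_j .
\end{equation}
We prove the following.
\begin{itemize}
\item Every class is defined by explicit polynomials of degree at most $D(\bn)$, each of degree at most one in every coefficient. The class of the zero function cannot be defined in smaller degree (Theorem \ref{main}).
\item The irreducible hypersurfaces bounding the set of nowhere positive networks correspond bijectively to certain subnetworks (Theorem \ref{walls}). For nonnegative forms, the analogous boundary is given by the discriminant \cite{Nie}.
\item For the zero class of a wide network with $U$ hidden neurons, the least possible sum of the degrees in a description is asymptotic to $\frac{(d+2)L}{2}\binom Ud2^{U-d}$, and our description attains this (Theorem \ref{size}).
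\item If the $L$ layers are ReLU layers followed by an affine layer, then \emph{every} class with $d+2$ spare neurons per layer has degree exactly $\max\{(d+1)(L-1)+1,\,2L\}$ (Theorem \ref{affine}).
\end{itemize}

Several ingredients are classical. Elimination from linear inequalities (see \cite{Wei}) readily gives an upper bound of order $dL$, and the linear systems involved are those which locate the vertices of a network in \cite{Mas}. The principle that boundary hypersurfaces appear in every description is used for polytopes in \cite{GH}. The multipliers in Lemma \ref{realize} are a variant of the dual bounds of Wong and Kolter \cite{WK}. Our contribution is the classification of the boundary, together with the lower bounds and exact values.

Section 2 defines the degree of a semialgebraic set and collects some linear algebra. Section 3 attaches determinants to a network and factors them. Section 4 decides which factors are unavoidable and deduces the results above.

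\section{Describing Semialgebraic Sets}

\begin{definition}
Let $X\subset\R^N$ be semialgebraic. A finite family of nonzero real polynomials \emph{describes} $X$ if their signs, in $\{-,0,+\}$, determine whether a point lies in $X$. The \emph{degree} $\deg X$ is the least possible maximum of the degrees in such a family, and $\size X$ is the least possible sum of the degrees. A \emph{wall} of $X$ is an irreducible polynomial $p$, taken up to a scalar, such that $\partial X\cap\{p=0\}$ has dimension $N-1$. Here $\partial X$ is the topological boundary.
\end{definition}

A member of a describing family may always be replaced by its factors. We will use the fact that the common real zeros of two coprime polynomials have dimension at most $N-2$.

\begin{lemma}\label{basic}
A wall of $X$ divides a member of every family describing $X$. In particular $X$ has finitely many walls. If $E$ is an affine subspace, the degree and size of $X\cap E$, as a subset of $E$, are at most those of $X$.
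\end{lemma}
\begin{proof}
Near a point where no member vanishes, all signs are constant. So the product of the members vanishes on $\partial X$ and cannot be coprime to a wall. For the last claim, restrict the family to $E$ and discard the members that become zero.
\end{proof}

\begin{lemma}\label{linear}
Let $\ell_1,\dots,\ell_m$ be affine functions on $\R^d$. The signs of the minors, of all sizes, of their coefficient matrix determine which $\ell_i$ are identically zero and which systems $\{\pm\ell_i>0:i\in I\}$ are solvable.
\end{lemma}
\begin{proof}
The first claim concerns the $1\times1$ minors. For the second, homogenize and add the inequality $x_0>0$. By Gordan's theorem the system is unsolvable if and only if some minimal dependent set of its rows has a dependence with positive coefficients. The minors determine the minimal dependent sets and, by Cramer's rule, the signs in their dependences.
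\end{proof}

A \emph{pattern} is a nonempty set of positions in an $m\times m$ matrix. It is \emph{fully indecomposable} if any $k$ rows, $0<k<m$, meet at least $k+1$ columns in it. A \emph{matching} is a set of positions in the pattern with one in each row and one in each column. We need the following facts \cite[Chapters 4 and 9]{BR}, the second of which is due to Frobenius.

\begin{theorem}\label{frob}
Every position of a fully indecomposable pattern lies in a matching. The matrix with independent variables in these positions and zeros elsewhere has irreducible determinant.
\end{theorem}

\begin{lemma}\label{corank}
Let $Z$ be the vector space of real matrices that are supported in a given fully indecomposable $m\times m$ pattern and have all row and column sums zero. The matrices of rank $m-1$ are dense in $Z$.
\end{lemma}
\begin{proof}
All matrices in $Z$ are singular, so it suffices to find one of rank $m-1$. Let $B$ be the average of the permutation matrices of all matchings, and let $\Pi$ be one of them. The doubly stochastic matrix $\Pi^{-1}B$ has fully indecomposable support, so it is irreducible. Its eigenvalue $1$ is simple by the Perron--Frobenius theorem. Hence $\Pi-B\in Z$ has rank $m-1$.
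\end{proof}

\section{Neural Networks and their Frames}

We use the networks of \cite{VC}, in which every layer has an activation.

\begin{definition}
Fix disjoint sets $V_0,\dots,V_L$ of sizes $n_0=d,n_1,\dots,n_L\geq1$. A \emph{neural network} $\cN=(W,b,t)$ assigns to each $v\in V_l$, $l\ge1$, weights $w_{vu}$ for $u\in V_{l-1}$, a bias $b_v$ and a threshold $t_v$. Its function $\nu:\R^d\to\R^{n_L}$ is the composition of the maps
\[
z\mapsto\Big(\max\Big\{\sum_{u\in V_{l-1}}w_{vu}z_u+b_v,\ t_v\Big\}\Big)_{v\in V_l}.
\]
The neurons in $V_1,\dots,V_{L-1}$ are \emph{hidden}. The networks with the same function as $\cN_0$ form the class $\cS_{\cN_0}$, and $\cS_0$ is the class of the zero function.
\end{definition}

In auxiliary architectures we also allow $d=0$. Write $[z]_+=\max\{z,0\}$. Put $t_u=0$ and $y_u=x_u$ for inputs $u$, and define recursively
\begin{equation}\label{beta}
\beta_v=b_v-t_v+\sum_uw_{vu}t_u,\qquad g_v=\sum_uw_{vu}y_u+\beta_v,\qquad y_v=[g_v]_+ .
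\end{equation}
The output of $v$ is then $t_v+y_v$.

For a set $A$ of hidden neurons, let $g_v^A$ be the affine function of $x$ obtained from this recursion by taking $y_u=g_u$ for $u\in A$, and $y_u=0$ for the other hidden $u$. The function $t_v+g^A_v$ is a sum over paths which start at an input, a bias, or the threshold of a hidden neuron outside $A$. So for $v\in V_l$ the coefficients of $g_v^A$ have degree at most $l$ in $(W,b,t)$. They are also \emph{multi-affine}, that is, of degree at most one in each variable.

Let $\Omega_A$ be the interior of the polyhedron on which $g_v^A\ge0$ for $v\in A$ and $g_v^A\le0$ for the other hidden $v$. It is defined by making these inequalities strict and omitting those whose function is identically zero. On $\Omega_A$ we have $g_v=g_v^A$ for all $v$, and the union of the $\Omega_A$ is dense in $\R^d$.

For the rest of this section there is a single output neuron, $V_L=\{o\}$.

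\begin{definition}[Frame]
A \emph{preframe} $F=(j,S,A,R,\eps)$ consists of
\begin{itemize}
\item a layer $0\le j<L$ and a set $S\subset V_j$ with $|S|\le\mu_j$, where $S=V_0$ if $j=0$;
\item disjoint sets $A,R\subset V_{j+1}\cup\dots\cup V_L$ and $\eps\in\{0,1\}$, with $|R|=|S|+\eps$.
\end{itemize}
It is \emph{linear} if $\eps=0$ and \emph{affine} if $\eps=1$. The square matrix $M_F$ has rows $A\cup R$ and columns $S\cup A$, with one more column $*$ if $\eps=1$. Its entries are
\[
(M_F)_{vu}=w_{vu}\ \text{ if $u$ is one layer below $v$},\qquad (M_F)_{vv}=-1,\qquad (M_F)_{v*}=\beta_v,
\]
and zero otherwise. We put $\Delta_F=\det M_F$.

Write $A_j=S$. For $l>j$ write $A_l=A\cap V_l$, $R_l=R\cap V_l$ and $\rho_l=\sum_{i\ge l}|R_i|$. If $R\ne\emptyset$, let $h$ be the highest layer that meets $R$. We call $F$ a \emph{frame} if $R\ne\emptyset$, the set $A$ lies below layer $h$, and
\begin{equation}\label{slack}
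|A_l|+\eps>\rho_{l+1}\qquad\text{for all } j<l<h .
\end{equation}
\end{definition}

Eliminating the triangular block $A\times A$ shows what $\Delta_F$ means. Let signals pass from $S$ through $A$ only, so that the $g_r$, $r\in R$, become affine functions of $(y_u)_{u\in S}$. Up to sign, $\Delta_F$ is the determinant of these functions if $\eps=1$, and of their linear parts if $\eps=0$.

\begin{lemma}\label{irred}
For a frame $F$ the pattern of $M_F$ is fully indecomposable. As a polynomial in $(W,\beta)$, the determinant $\Delta_F$ is irreducible and involves every variable of $M_F$. Distinct frames have non-proportional determinants.
\end{lemma}
\begin{proof}
Let $X$ be a nonempty proper set of rows. Split the layers that meet $X$ into maximal runs $[a,c]$ of consecutive integers. Apart from $*$, the rows of $X$ in such a run meet exactly the columns $A_{a-1},\dots,A_{c-1}$ and $X\cap A_c$. These sets of columns are disjoint for different runs. Within a run, the number of columns minus the number of rows is
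\[
|A_{a-1}|+\sum_{l=a}^{c-1}|A_l\setminus X|-\sum_{l=a}^c|X\cap R_l| .
\]
If $a>j+1$, this is at least $1-\eps$ by \eqref{slack}. If $a=j+1$, it is at least $|S|-|R|=-\eps$. Equality would force $X$ to contain every row, so it is again at least $1-\eps$. Counting the column $*$ when $\eps=1$, we see that $X$ meets more than $|X|$ columns.

Replace each diagonal entry $-1$ by a new variable $-z_v$. The determinant is then irreducible by Theorem \ref{frob}. It is not a monomial in the $z_v$, so it stays irreducible when the $z_v$ are inverted. Up to a unit and the automorphism which divides the variables $w_{vu},\beta_v$ by $z_v$ for $v\in A$, it equals $\Delta_F$. Thus $\Delta_F$ is irreducible.

A matching is determined by its variable entries, so no terms of $\Delta_F$ cancel and every variable occurs. The variables determine the sets of rows and columns. These determine $F$, since layer $j+1$ contains a row.
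\end{proof}

\begin{lemma}\label{degree}
For a frame $F$, the degree of $\Delta_F$ in $(W,\beta)$ is $e(F)=\sum_{l=j+1}^h\rho_l$. As a polynomial in $(W,b,t)$ it is multi-affine of degree at most $D(\bn)$, and of degree $e(F)$ if $S=V_j$.
\end{lemma}
\begin{proof}
Fix a matching and $l>j$. The columns $A_l,A_{l+1},\dots$ are matched to rows in layers $\ge l$. Exactly $\rho_l$ rows in these layers remain, and they are matched to $A_{l-1}$ or to $*$. So the rows of layer $l$ contribute $\rho_l$ variables, or one fewer if $*$ is matched above layer $l$. In the affine case some matching pairs $*$ with a row of layer $j+1$. This proves the first claim.

Now substitute \eqref{beta}, and subtract $t_u$ times column $u$ from column $*$ for each $u\in S\cup A$. The entry $(v,*)$ becomes
\[
b_v+\sum_{u\notin S\cup A}w_{vu}t_u,
\]
with an additional term $-t_v$ if $v\in R$. Each variable now occurs in a single row or a single column, so $\Delta_F$ is multi-affine. The entries of column $*$ have degree at most two, and those in layer $j+1$ have degree one if $S=V_j$. Hence the degree is $e(F)$ if $S=V_j$, and at most $e(F)+1$ otherwise.

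By \eqref{slack} we have $\rho_l\le|A_l|+|R_l|\le n_l$. As $\rho_l$ is non-increasing,
\[
\rho_l\le\min\{|S|+1,n_{j+1},\dots,n_l\}.
\]
This gives $e(F)\le D_j$. If $S\ne V_j$, then $j\ge1$ and $|S|+1\le\min\{\mu_{j-1}+1,n_j\}$, which gives $e(F)+1\le D_{j-1}$.
\end{proof}

\begin{lemma}\label{factor}
The determinant of a preframe is zero or, up to sign, a product of determinants of frames.
\end{lemma}
\begin{proof}
If $R=\emptyset$ the determinant is $\pm1$. Otherwise we use induction on $h-j$. Deleting the neurons of $A$ in layers $\ge h$ changes at most the sign. If the result is not a frame, then $|A_l|+\eps\le\rho_{l+1}$ for some $j<l<h$.

The rows above layer $l$ are supported in the columns $A_l,A_{l+1},\dots$ and $*$. If the inequality is strict, these rows outnumber those columns and $\Delta_F=0$. In the case of equality $M_F$ is block triangular, and its diagonal blocks belong to
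\[
(l,\ A_l,\ A_{>l},\ R_{>l},\ \eps)\qquad\text{and}\qquad(j,\ S,\ A_{<l},\ R_{\le l}\cup A_l,\ 0).
\]
Here the subscripts select the parts of $A$ and $R$ in the indicated layers. The second tuple is a preframe. If its determinant is nonzero, then for some weights the linear forms on $\R^S$ computed at $A_l$ are independent. They factor through each intermediate layer, so $|A_l|\le\min\{|S|,n_{j+1},\dots,n_l\}\le\mu_l$. The first tuple is then a preframe too, and induction applies to both.
\end{proof}

For an affine map $\phi:\R^k\to\R^d$, let $\cN\circ\phi$ be the network with $k$ inputs obtained by absorbing $\phi$ into the first layer.

\begin{proposition}\label{minors}
Fix $A$ and finitely many affine functions on $\R^d$ that do not depend on $\cN$. Consider the coefficient matrix of these functions and all the $g_v^A$. Each of its minors is a constant times a product of polynomials $\Delta_F(\cN\circ\phi)$, where $\phi:\R^k\to\R^d$ is affine, $k\le d$, and the $F$ are frames of $(k,n_1,\dots,n_L)$. These polynomials are multi-affine of degree at most $D(\bn)$. If there are no fixed functions, $\phi$ can be taken to be the inclusion of a coordinate subspace.
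\end{proposition}
\begin{proof}
Regard the rows as linear forms in $(x_0,x)\in\R^{d+1}$. Turn the minor into a determinant of order $d+1$ by appending the coordinate forms of the omitted columns. Its rows are the $g_r^A$ for $r$ in some set $R$, together with some constant rows. We may assume that the constant rows are independent. The minor is then a constant times the determinant of the $g_r^A$ restricted to their common kernel.

Choose a basis of this kernel consisting of $k$ vectors with $x_0=0$ and $\eps\in\{0,1\}$ vectors with $x_0=1$. This basis defines $\phi$, and we obtain the determinant of the functions $g_r^A\circ\phi$, or of their linear parts.

Removing from $A$ an element $r\in R$ changes the other rows by multiples of row $r$. So we may assume $A\cap R=\emptyset$. Up to sign, the determinant is now that of a preframe with $j=0$, evaluated at $\cN\circ\phi$. Apply Lemmas \ref{factor} and \ref{degree}. Passing from $\cN$ to $\cN\circ\phi$ is a linear substitution within each row, and $D(\bn)$ is non-decreasing in $n_0$.
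\end{proof}

\section{Characterizing the Defining Polynomials}

We begin with the defining polynomials sought in \cite{VC}. A class is an intersection of conditions, one for each output, so it suffices to treat one output. Choose finitely many open polyhedra $Q$, with dense union, on each of which the function $f_0$ of $\cN_0$ equals an affine function $\ell_Q$.

\begin{proposition}\label{upper}
The class $\cS_{\cN_0}$ is described by the nonzero polynomials among the following, as $A$ and $Q$ vary:
\begin{enumerate}
\item the factors in Proposition \ref{minors}, the fixed functions being those which define $Q$;
\item the coefficients of the affine functions $t_o-\ell_Q$ and $t_o+g_o^A-\ell_Q$.
\end{enumerate}
All of them are multi-affine of degree at most $D(\bn)$.
\end{proposition}
\begin{proof}
On $\Omega_A\cap Q$ we have $\nu=\max\{t_o,\,t_o+g_o^A\}$. Call one of these two terms \emph{relevant} if it equals $\nu$ on a nonempty open subset of $\Omega_A\cap Q$. By Lemma \ref{linear}, the signs of the polynomials in (1) determine the relevant terms. By continuity, $\nu=f_0$ if and only if for all $A$ and $Q$ each relevant term equals $\ell_Q$. This is decided by (2), whose members have degree at most $L\le D_0$.
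\end{proof}

For lower bounds we keep one output and set all thresholds to zero, so that $\beta=b$. The corresponding slice of $\cS_0$ is the closed set
\[
\cP=\{(W,b)\in\R^N:\ g_o(x)\le0\text{ for all }x\in\R^d\}.
\]
Since $[\,\cdot\,]_+$ is $1$-Lipschitz, for $W$ in a bounded set there is a constant $C$ with
\begin{equation}\label{lip}
|g_o(W,b,x)-g_o(W,b',x)|\le C\,\|b-b'\|_\infty\qquad\text{for all }x,b,b'.
\end{equation}

\begin{lemma}\label{realize}
If $F$ is a linear frame, or an affine frame with $o\in R$, then $\Delta_F$ is a wall of $\cP$.
\end{lemma}
\begin{proof}
We construct a smooth point of $\{\Delta_F=0\}$ near which the left kernel of $M_F$ certifies $g_o\le0$, while the right kernel gives an input at which a small perturbation makes $g_o$ positive. In the linear case all biases are kept at zero until the last step.

\emph{Step 1: the entries of $M_F$.} Call certain rows \emph{positive} and all others \emph{negative}. In the affine case only $o$ is positive. In the linear case we choose one positive row $p_l$ in each layer $j<l\le h$, with $p_l\in A$ for $l<h$. We claim that the variables of $M_F$ can be chosen so that it has corank one, its right kernel is spanned by the all-ones vector, and its left kernel is spanned by a vector $\eta$ with the prescribed signs.

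Let $Z$ be as in Lemma \ref{corank}, for the pattern of $M_F$. We first find $\Phi\in Z$ such that the numbers $\eta_v=-\Phi_{vv}$, $v\in A$, have the prescribed signs. For $j<l\le h$, all entries of the block $(A_l\cup R_l)\times A_{l-1}$ are at our disposal. Its column sums must be $\eta_u$ for $u\in A$ and zero for $u\in S$.
\begin{itemize}
\item In the affine case take $\eta=-1$ on $A$ and fill the blocks with these column sums. Use column $*$ to make all row sums of $\Phi$ zero. The sum of column $*$ is then zero too.
\item In the linear case $|A_l|\ge2$ for $j<l<h$, by \eqref{slack}. So we can choose $\eta$ with the prescribed signs and with sum zero on each such $A_l$. The row sums of a block must be $\eta_v$ on $A_l$ and zero on $R_l$. The required row sums and column sums both total zero, so the block can be filled.
\end{itemize}
The sign conditions are open, so by Lemma \ref{corank} we may assume that $\Phi$ has corank one. Put $\eta_r=\pm1$ for $r\in R$, as prescribed, and divide row $v$ of $\Phi$ by $\eta_v$. The result is the desired value of $M_F$.

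\emph{Step 2: the other coefficients.} Extend $\eta$ by zero to all other neurons and inputs. For $u$ in layers $j,\dots,h-1$ put $\delta_u=\sum_v\eta_vw_{vu}$. The equation $\eta^{T}M_F=0$ gives
\begin{equation}\label{dual}
\delta_u=\eta_u\quad(u\in S\cup A),\qquad\quad\sum_v\eta_vb_v=0 .
\end{equation}
For the other $u$ in these layers, the weights from $u$ to $A\cup R$ do not occur in $M_F$. Choose them so that
\begin{equation}\label{strict}
\delta_u<\eta_u\qquad(u\notin S\cup A).
\end{equation}

If $j\ge1$, use $|S|\le\mu_j$ to choose $|S|$ disjoint paths from the inputs to $S$. A neuron on a path gets weight $1$ from its predecessor, and its other incoming weights and its bias are zero. Every neuron in layers $1,\dots,h$ which is neither on a path nor in $A\cup R$ gets all incoming weights $-1$ and bias $-\eps$.

If $h<L$, then $F$ is linear. In this case give each $v\in V_{h+1}$ weights satisfying
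\begin{equation}\label{top}
w_{vp_h}>0,\qquad w_{vu}<\eta_u\quad\text{for all }u\in V_h,
\end{equation}
and make all later weights positive. Call the resulting network $\theta_0$.

\emph{Step 3: nearby zeros of $\Delta_F$.} At $\theta_0$ both kernel vectors of $M_F$ have full support, so all cofactors are nonzero. Hence $\{\Delta_F=0\}$ is a smooth hypersurface near $\theta_0$. Let $\theta$ be a point of it close to $\theta_0$. The adjugate of $M_F(\theta)$ provides a right kernel vector $\xi$ close to the all-ones vector, with $\xi_*=1$ in the affine case. It also provides a left kernel vector close to the old one, which we again call $\eta$. The signs of $\eta$ and the relations \eqref{dual}--\eqref{top} persist.

There is an input $x^\circ$ at which the outputs of layer $j$ are $\xi$ on $S$ and zero elsewhere. This is clear if $j=0$. If $j\ge1$, consider the input equal to $1$ at the starts of the paths and to $0$ elsewhere. At $\theta_0$ and near this input, the map $x\mapsto(y_u)_{u\in S}$ is a coordinate projection, and the neurons of layers $1,\dots,j$ off the paths have $g_v$ close to $-|S|-\eps<0$. At $\theta$ the map is a nearby affine map, so $x^\circ$ exists.

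Now $M_F\xi=0$ shows, by induction on the layers $j+1,\dots,h$, that
\begin{equation}\label{witness}
g_v(x^\circ)=\xi_v>0\ \ (v\in A),\qquad g_v(x^\circ)=0\ \ (v\in R),\qquad g_v(x^\circ)<0\ \text{ otherwise}.
\end{equation}
For an arbitrary input put
\[
G_l=\sum_{v\in V_l}\eta_vg_v,\qquad Y_l=\sum_{v\in V_l}\eta_vy_v .
\]
Then $Y_j=0$. Since $y_u\ge0$ for every $u$ in \eqref{strict}, we have
\begin{equation}\label{chain}
G_{l}=\sum_{u\in V_{l-1}}\delta_uy_u+\sum_{v\in V_l}\eta_vb_v\ \le\ Y_{l-1}+\sum_{v\in V_l}\eta_vb_v\qquad(j<l\le h).
\end{equation}

\emph{Step 4: the affine case.} For $j<l<L$ we have $\eta\le0$ on $V_l$, so $Y_l\le G_l$. Summing \eqref{chain} gives $\eta_og_o=G_L\le\sum_v\eta_vb_v=0$. Thus $\theta\in\cP$. By \eqref{witness} we have $g_o(x^\circ)=0$, so any increase of $b_o$ leaves $\cP$. Hence $\theta\in\partial\cP$ for all $\theta$ as in Step 3, and $\Delta_F$ is a wall.

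\emph{Step 5: the linear case.} Here $G_l\le0$ implies $Y_l\le0$. Indeed, with $p=p_l$ it gives
\[
\eta_pg_p\le\sum_{u\in V_l\setminus\{p\}}|\eta_u|g_u\le\sum_{u\in V_l\setminus\{p\}}|\eta_u|y_u .
\]
The last sum is nonnegative, so it also bounds $\eta_py_p$. By \eqref{chain} and induction, $G_h\le0$ and $Y_h\le0$. If $h=L$ this says $g_o\le0$. If $h<L$, then \eqref{top} gives $g_v\le Y_h\le0$ on $V_{h+1}$, and again $g_o\le0$.

Now increase a weight from $A_{h-1}$ to $p_h$ by any positive amount. By \eqref{witness}, $p_h$ becomes the only neuron of layer $h$ with nonzero output at $x^\circ$, and so $g_o(x^\circ)>0$. There are no biases, so $g_o$ is then unbounded above along the ray through $x^\circ$.

Finally, allow arbitrary hidden biases in $(-1,1)$ and any $b_o<-C$. By \eqref{lip} the network with the weights of $\theta$ still lies in $\cP$, and the perturbed networks are still unbounded above. We have found a subset of $\partial\cP\cap\{\Delta_F=0\}$ of dimension $N-1$.
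\end{proof}

\begin{theorem}\label{walls}
For every architecture with one output, $F\mapsto\Delta_F$ is a bijection from the frames which are linear or have $o\in R$ onto the walls of $\cP$.
\end{theorem}
\begin{proof}
By Lemmas \ref{irred} and \ref{realize}, it remains to exclude other walls. A network lies in $\cP$ if and only if, for each $A$, the function $g_o^A$ is nowhere positive on $\Omega_A$. By Lemma \ref{linear} and Proposition \ref{minors}, $\cP$ is described by the frame determinants of the architectures obtained by keeping a subset $I$ of the inputs. So every wall $p$ is one of these, say $p=\Delta_F$. Unless $j=0$ and $I\ne V_0$, this $F$ is a frame of the original architecture.

Suppose that $j=0$ and that some input $i$ is not in $I$. Choose a column $c\in I$, or $c=*$ if $I$ is empty, and put $x_*=1$. Substituting $x_i+\tau x_c$ for $x_i$ induces a linear automorphism of $\R^N$ preserving $\cP$. It adds $\tau w_{vi}$ to the entry $(v,c)$ of $M_F$ for each row $v\in V_1$. So it turns $p$ into $p+\tau p'$, where $p'\neq0$ involves variables absent from $p$. This gives infinitely many walls, contrary to Lemma \ref{basic}.

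Suppose next that $F$ is affine and $o\notin R$. Then $p$ involves some hidden bias $b_v$ but does not involve $b_o$. Choose $\theta\in\partial\cP\cap\{p=0\}$ at which $\partial p/\partial b_v$ and all describing polynomials not proportional to $p$ are nonzero. Near $\theta$, membership in $\cP$ depends only on the sign of $p$. As $\cP$ is closed, it contains $\theta$, and hence it contains the networks obtained by slightly increasing $b_o$. Therefore $\sup_xg_o<0$ at $\theta$. By \eqref{lip}, small changes of $b_v$ stay in $\cP$. These changes give $p$ both signs, so $\theta$ is an interior point of $\cP$, a contradiction.
\end{proof}

\begin{example}
For the architecture $(1,n,1)$ write $g_o=\sum_ic_i[w_ix+b_i]_++b_o$. The linear frames give the walls $w_i$, $c_i$, and $\sum_{i\in A}c_iw_i$ with $|A|\ge2$. The affine frames give $b_o$ and
\[
w_r\Big(b_o+\sum_{i\in A}c_ib_i\Big)-b_r\sum_{i\in A}c_iw_i\qquad(A\ne\emptyset,\ r\notin A).
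\]
The last polynomial is $w_r$ times the value of $g_o$ at the $r$-th corner, when $A$ is the set of neurons active there. There are $(n+2)2^{n-1}$ walls in all.
\end{example}

\begin{theorem}\label{main}
For every architecture $\bn$, with any number of outputs,
\[
\max_{\cN_0}\ \deg\cS_{\cN_0}=\deg\cS_0=D(\bn).
\]
With one output we also have $\deg\cP=D(\bn)$.
\end{theorem}
\begin{proof}
Proposition \ref{upper} gives the upper bound. Setting to zero all thresholds, and the coefficients of all outputs but one, cuts $\cS_0$ down to $\cP$. By Lemma \ref{basic} it suffices to show that $\deg\cP\ge D_j$ for each $j$.

Take $n_L=1$ and put $m_l=\min\{\mu_j+1,n_{j+1},\dots,n_l\}$ for $j<l\le L$. If $j=0$, we first set to zero the weights of all but $m_1-1$ inputs. This replaces $d$ by $m_1-1$ and does not change the $m_l$. Choose $S\subset V_j$ of size $m_{j+1}-1$. For $j<l<L$ choose disjoint $A_l,R_l\subset V_l$ of sizes $m_{l+1}$ and $m_l-m_{l+1}$, and let $R_L=\{o\}$. This is an affine frame with $\rho_l=m_l$. Its determinant is a wall by Theorem \ref{walls}, and it has degree $\sum_lm_l=D_j$ by Lemma \ref{degree}.
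\end{proof}

\begin{example}
If all hidden layers have width $n$, then $D(\bn)=\min\{d+1,n\}(L-1)+1$. In particular the classes of the $(3,2,3)$ autoencoder of \cite{VC} are described by cubics, and quadrics do not suffice. The maximum in \eqref{D} need not occur at $j=0$. For $(d,1,2,2,2,1)$ we have $D_0=5$ and $D(\bn)=D_1=7$.
\end{example}

For wide networks, letting $\cN_0$ vary costs no extra degree.

\begin{corollary}\label{family}
If all hidden widths exceed $d$, the set of pairs $(\cN,\cN')$ of equivalent networks has degree exactly $(d+1)(L-1)+1$.
\end{corollary}
\begin{proof}
Each class is an affine slice of this set, which gives the lower bound. For the upper bound we may assume one output. On $\Omega_A(\cN)\cap\Omega_{A'}(\cN')$ each of the two functions is the maximum of its relevant terms. So they agree there if and only if they have the same relevant terms. By Lemma \ref{linear}, relevance is decided by minors with at most $d+1$ rows, at most one of which comes from an output neuron. Such a minor has degree at most $L+d(L-1)$. Equality of terms is decided in degree at most $L$.
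\end{proof}

Theorem \ref{walls} also shows that almost none of the polynomials in our description of $\cS_0$ can be spared.

\begin{theorem}\label{size}
Fix $d\ge1$ and $L\ge2$. Consider the architecture $(d,n,\dots,n,1)$, which has $U=(L-1)n$ hidden neurons. As $n\to\infty$, the number of walls of $\cP$ is asymptotic to $\binom Ud2^{U-d}$, and
\[
\size\cS_0\ \sim\ \size\cP\ \sim\ \frac{(d+2)L}{2}\binom Ud\,2^{U-d}.
\]
\end{theorem}
\begin{proof}
Apply Proposition \ref{upper} with $Q=\R^d$. All degrees are bounded, and item (2) contributes $O(2^U)$ polynomials. Item (1) consists of frame determinants for the subsets $I$ of the inputs. If $j\ge1$ or $h<L$, then $A$ avoids a whole hidden layer, so there are at most $n^{O(1)}2^{U-n}$ such frames. If $j=0$ and $h=L$, then $R$ contains $|I|+\eps-1$ hidden neurons. So, with $O(n^{d-1}2^U)$ exceptions, all the frames are affine with $j=0$, $I=V_0$ and $o\in R$.

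These last frames give distinct walls of $\cP$. There are $\binom Ud$ choices of $R$. For each of them, all but an exponentially small fraction of the $2^{U-d}$ choices of $A$ satisfy \eqref{slack}. By Lemma \ref{degree} the degree, with or without thresholds, is the sum of the layer numbers of the elements of $R$. Its mean over all $R$ is $L+dL/2$. This gives the upper bound for $\size\cS_0$. By Lemma \ref{basic}, $\size\cS_0\ge\size\cP$, and $\size\cP$ is at least the sum of the degrees of the walls.
\end{proof}

We end with the more common model in which all thresholds are zero and the function is $W'\nu(x)+b'$. The entries of $W'$ and $b'$ now count as coefficients. In this model we show that large degree is not special to the zero function. Call a neuron \emph{spare} if all its outgoing weights are zero.

\begin{theorem}\label{affine}
Consider networks with $L$ ReLU layers followed by an affine layer.
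\begin{enumerate}
\item Every class has degree at most $\max\{D(\bn),2L\}$.
\item If $n_1,\dots,n_{L-1}\ge2$ and $n_L\ge3$, the zero class attains this bound.
\item If $\cN_0$ has $d+1$ spare neurons in each of the layers $1,\dots,L-1$ and three in layer $L$, then its class has degree exactly $\max\{(d+1)(L-1)+1,\,2L\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Consider one coordinate $f=c_0+\sum_{v\in V_L}c_v[g_v]_+$ on $\Omega=\Omega_A\cap Q$, with $Q$ and $\ell_Q$ as before. Apply Proposition \ref{minors} with each $v\in V_L$ in turn as the output. Polynomials of degree at most $D(\bn)$ then decide whether $\Omega$ is empty, and whether $g_v^A$ is nonnegative, is nonpositive, or changes sign on $\Omega$.

Group the sign-changing $g_v^A$ by proportionality, so that $g_v^A=\lambda_v\ell_\Gamma$ for $v$ in a group $\Gamma$, with $\ell_\Gamma$ its first member. The groups and the signs of the $\lambda_v$ are decided by minors of order at most two, which have degree at most $2L$. Using $[z]_+=(z+|z|)/2$, on $\Omega$ we have
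\[
f=a+\tfrac12\sum_\Gamma\kappa_\Gamma|\ell_\Gamma|,\qquad
\kappa_\Gamma\ell_\Gamma=\sum_{v\in\Gamma}\operatorname{sign}(\lambda_v)\,c_v\,g_v^A .
\]
Here $a$ is $c_0$ plus a combination of the $c_vg_v^A$ with multipliers $0$, $\frac12$ or $1$. The hyperplanes $\ell_\Gamma=0$ are distinct and meet $\Omega$. So $f=\ell_Q$ on a nonempty $\Omega$ if and only if every $\kappa_\Gamma\ell_\Gamma$ is zero and $a=\ell_Q$. These equations have degree at most $L+1\le2L$.

(2) The set $\cP$ is an affine slice of the zero class, so the degree is at least $D(\bn)$ by Theorem \ref{main}. To obtain $2L$ we use a slice with two coordinates $\sigma,\tau$, which we examine for $\sigma,\tau>0$. Two disjoint chains of neurons, with weights $\tau$ and $\tau+1$ respectively, compute in layer $L-1$
\[
P_1=\tau^{L-1}[x_1]_+,\qquad P_2=(\tau+1)^{L-1}[x_1+1]_+ .
\]
If $L=1$, take $P_1=x_1$ and $P_2=x_1+1$ instead. Three neurons of layer $L$ receive $g=\tau P_1-1$, $g'=\sigma P_2-1$ and $g+g'$, and the output is $[g]_++[g']_+-[g+g']_+$. All coefficients are affine in $(\sigma,\tau)$.

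The output vanishes identically if and only if $gg'\ge0$ everywhere. Each of $g,g'$ changes sign once, from negative to positive, so this means that they have the same root. That is,
\[
\sigma(\tau+1)^{L-1}(\tau^L+1)-\tau^L=0 .
\]
This polynomial has degree $2L$. It is irreducible, being linear in $\sigma$ with coprime coefficients. Hence it is a wall of the slice.

(3) Here $D(\bn)=(d+1)(L-1)+1$. Fix the rest of $\cN_0$, and use the spare neurons for a parallel network of widths $(d,d+1,\dots,d+1,3)$ whose output is added to that of $\cN_0$. The resulting affine slice of the class is the zero class of the parallel network. Now apply (1) and (2).
\end{proof}

\begin{remark}
Some hypothesis on $\cN_0$ is needed in (3). Suppose that its class consists of its permutations and positive rescalings only, and that the biases $b^0_v$ of its ReLU neurons are nonzero. Put $a_v=b_v/b_v^0$ for these neurons, and $a_v=1$ for inputs and outputs. The rescalings are defined by $a_v>0$ and $w_{vu}a_u=a_vw^0_{vu}$, with the output biases fixed. Such a class therefore has degree at most two, at any depth. Adding $d+2$ unused neurons to each layer raises the degree to the maximum.
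\end{remark}

\section{Conclusion and Further Study}

We have given defining polynomials for the semialgebraic sets of Valluri and Campbell, and shown that their largest degree is optimal for every architecture. For the zero class of a wide network the sum of the degrees is asymptotically optimal as well. Consequently any quantifier elimination procedure for this class, including cylindrical algebraic decomposition, must return polynomials whose degrees have a sum exponential in the number of neurons. This holds even with one input and one hidden layer.

We leave two questions open. The first is the degree of the equivalence relation itself when some hidden layer has width at most $d$, where Corollary \ref{family} does not apply. The second is which values $\deg\cS_{\cN_0}$ takes between the two extremes of the last remark, and which of them occur for a set of networks $\cN_0$ of positive measure.

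\begin{thebibliography}{99}
\bibitem{VC} D.~Valluri and R.~Campbell. On the space of coefficients of a feed forward neural network. arXiv:2109.03362, 2021.
\bibitem{PL} M.~Phuong and C.~H. Lampert. Functional vs.\ parametric equivalence of ReLU networks. In \emph{ICLR}, 2020.
\bibitem{GLR} J.~E. Grigsby, K.~Lindsey and D.~Rolnick. Hidden symmetries of ReLU networks. In \emph{ICML}, 2023.
\bibitem{GM} M.~Grillo and G.~Mont\'ufar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
\bibitem{Ram} P.~Ramakrishnan. A complete symmetry classification of shallow ReLU networks. arXiv:2604.14037, 2026.
\bibitem{GGM} J.~M. Gegenfurtner, M.~Grillo and G.~Mont\'ufar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.
\bibitem{FFW} B.~Finkel, Y.~Fu and C.~Wu. Canonical activation patterns and ReLU pattern varieties. arXiv:2611.20346, 2026.
\bibitem{Nie} J.~Nie. Discriminants and nonnegative polynomials. \emph{J. Symbolic Comput.}, 47:167--191, 2012.
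\bibitem{Wei} V.~Weispfenning. The complexity of linear problems in fields. \emph{J. Symbolic Comput.}, 5:3--27, 1988.
\bibitem{Mas} M.~Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696, 2022.
\bibitem{GH} M.~Gr\"otschel and M.~Henk. The representation of polyhedra by polynomial inequalities. \emph{Discrete Comput. Geom.}, 29:485--504, 2003.
\bibitem{WK} E.~Wong and J.~Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. In \emph{ICML}, 2018.
\bibitem{BR} R.~A. Brualdi and H.~J. Ryser. \emph{Combinatorial Matrix Theory}. Cambridge University Press, 1991.
\end{thebibliography}

\end{document}
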